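\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{claim}[teo]{Claim}
\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[A short proof for inertial Nonlinear Forward-Backward]
{A Short Convergence Proof for the Relaxed and Inertial Nonlinear
Forward-Backward Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maul\'en, Rold\'an, and Vega proved that the Nonlinear Forward-Backward
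algorithm with inertia and relaxation converges weakly, and linearly under
strong monotonicity. Their inertial parameters are either nondecreasing or
decreasing with summable distance to their limit, and the two cases need
different arguments. We obtain all of these convergence theorems from one
inequality for one energy, which is nonnegative by definition. The proof has
no case distinction and needs no auxiliary lemma on recursive inequalities.
It uses only an upper bound on the inertial parameters, so these need be
neither monotone nor convergent.

\bigskip
\noindent\textbf{Keywords.} \emph{Monotone inclusion, warped resolvent,
inertial methods, Lyapunov analysis}

\bigskip
\noindent 2020 \emph{Mathematics Subject Classification.} 47H05, 65K15, 90C25
\end{abstract}

\maketitle

\section{Introduction}

This article gives a short convergence proof for the Nonlinear
Forward-Backward algorithm (NFB) of \cite{BuiCombettes,Giselsson} when inertia
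and relaxation are added to it. Given a maximally monotone operator $A$ and a
cocoercive operator $C$ on a real Hilbert space, NFB seeks a zero of $A+C$ by
evaluating $(M_n+A)^{-1}(M_n-C)$, for possibly nonlinear kernels $M_n$, and
then making an explicit correction. Suitable kernels produce the
Forward-Backward, Forward-Backward-Half-Forward, Chambolle--Pock, and
Condat--V\~u methods.

Maul\'en, Rold\'an, and Vega \cite{MRV} apply a relaxed NFB step at the
extrapolated point $y_n=z_n+\alpha_n(z_n-z_{n-1})$, where
$\alpha_n\to\alpha<1$. Their main result has three parts: weak convergence for
nondecreasing $(\alpha_n)$ \cite[Theorem~3.7]{MRV}; weak convergence for
decreasing $(\alpha_n)$ with $\sum_n(\alpha_n-\alpha)<+\infty$
\cite[Theorem~3.9]{MRV}; and linear convergence in both cases when $A$ is
strongly monotone \cite[Theorem~3.11]{MRV}.

The usual approach to such results goes back to Alvarez and Attouch \cite{AA}.
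Fix a solution $z$ and write $a_n=\|z_n-z\|^2$ and $d_n=\|z_n-z_{n-1}\|^2$.
First, one shows that an energy $a_n-\alpha_{n-1}a_{n-1}+c_nd_n$ is
nonincreasing, using $\alpha_{n-1}\le\alpha_n$. Second, one proves that this
energy is bounded below, which gives $\sum_nd_n<+\infty$. Third, a separate
recursion for the positive part $[a_n-a_{n-1}]_+$ shows that $(a_n)$
converges. A linear rate requires a fourth argument to pass from the energy to
$a_n$. The most concise version of this scheme that we know is that of
Maul\'en, Fierro, and Peypouquet \cite[Theorems~4, 6, and~9]{MFP} for
Krasnosel'ski\u{\i}--Mann iterations. Like its extension in \cite{CP}, it
assumes nondecreasing inertia. To reach decreasing sequences, \cite{MRV} adds a
second energy, a division into three cases, and two more lemmas on real
sequences. Attouch and Cabot \cite{AC} had earlier treated general inertial
sequences in the Forward-Backward method by another route, with hypotheses and
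estimates involving the series $1+\sum_{k\ge n}\alpha_n\cdots\alpha_k$.
Further analyses of inertial Krasnosel'ski\u{\i}--Mann iterations, with which
we do not attempt a detailed comparison, are in \cite{Dong,DongSun}.

Our observation is that the velocity term should be placed \emph{inside} the
positive part. For suitable constants $c,\tau>0$, the energy
\[
E_n=[a_n-a_{n-1}+c\,d_n]_++\tau a_{n-1}
\]
is nonnegative and does not contain $\alpha_n$. Its decrease controls both
$d_n$ and the bracket, so $\sum_nd_n<+\infty$ and the convergence of $(a_n)$
follow at once. A contraction factor can be carried through the same lines and
gives the linear rate. The other ingredients are known; they are credited in
Remark~\ref{rem:credit} and proved here in full. Our contributions are the
following.
\begin{itemize}
\item We replace the four steps above, and the separate treatment of
decreasing sequences, by the single inequality \eqref{eq:energy}.
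\item We prove the three theorems of \cite{MRV} on their whole parameter
range, with no monotonicity, summability, or convergence assumption on
$(\alpha_n)$.
\end{itemize}

Section~\ref{sec:pre} lists the three textbook facts that we use.
Section~\ref{sec:main} contains the proof and checks that our hypotheses follow
from those of \cite{MRV}. Section~\ref{sec:cases} gives two examples, and
Section~\ref{sec:end} concludes.

\section{Preliminaries and Notation}\label{sec:pre}

Throughout, $\HH$ is a real Hilbert space, $[t]_+=\max\{t,0\}$, and
$S\colon\HH\to\HH$ is bounded, linear, self-adjoint, and strongly monotone. We
set $\scal{x}{y}_S=\scal{x}{Sy}$; the associated norm $\|\cdot\|_S$ is
equivalent to $\|\cdot\|$. With respect to $S$, an operator $T\colon\HH\to\HH$
is called $\beta$-cocoercive, respectively $\zeta$-Lipschitz, if for all
$x,y\in\HH$
\[
\scal{x-y}{Tx-Ty}\ge\beta\|Tx-Ty\|_{S^{-1}}^2,
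\quad\text{respectively}\quad
\|Tx-Ty\|_{S^{-1}}\le\zeta\|x-y\|_S .
\]
For $s\ge0$, we call $A\colon\HH\to2^\HH$ $s$-monotone with respect to $S$ if
$\scal{x-y}{u-v}\ge s\|x-y\|_S^2$ whenever $u\in Ax$ and $v\in Ay$. The case
$s=0$ is monotonicity and the case $s>0$ is strong monotonicity. We write
$\zer A=\{x\mid 0\in Ax\}$ and $J_A=(\Id+A)^{-1}$.

\begin{lem}[{\cite[Corollary~23.11]{BC}}]\label{lem:minty}
The resolvent $J_A$ of a maximally monotone operator is single-valued,
everywhere defined, and nonexpansive.
\end{lem}

\begin{lem}[{\cite[Corollary~25.5 and Proposition~20.38]{BC}}]\label{lem:closed}
If $A$ is maximally monotone and $C\colon\HH\to\HH$ is monotone and Lipschitz,
then $A+C$ is maximally monotone. In particular, $v_n\in(A+C)x_n$,
$x_n\rightharpoonup x$, and $v_n\to0$ imply $x\in\zer(A+C)$.
\end{lem}

\begin{lem}[{Opial, \cite[Lemma~2.47]{BC}}]\label{lem:opial}
Let $\varnothing\ne Z\subset\HH$. If $(\|z_n-z\|)$ converges for each $z\in Z$
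and all weak sequential cluster points of $(z_n)$ lie in $Z$, then $(z_n)$
converges weakly to a point of $Z$.
\end{lem}

\section{Convergence of Inertial Nonlinear Forward-Backward}\label{sec:main}

We work in the setting of \cite[Section~3]{MRV}, except that $(\alpha_n)$ is
not required to converge.

\begin{pro}\label{pro:main}
Given a maximally monotone $A\colon\HH\to2^\HH$ and an operator
$C\colon\HH\to\HH$ that is $\beta$-cocoercive with respect to $S$, where
$\beta>0$, find a point of $Z=\zer(A+C)$. We assume $Z\neq\varnothing$.
\end{pro}

\begin{asume}\label{as:1}
There are constants $\gamma>0$ and $\zeta\in\left]0,1\right[$ and, for each
$n\in\N$, numbers $\gamma_n\ge\gamma$ and $\zeta_n\in[0,\zeta]$ and an operator
$M_n\colon\HH\to\HH$ such that $\gamma_nM_n-S$ is $\zeta_n$-Lipschitz with
respect to $S$.
\end{asume}

\begin{algo}\label{algo}
Take $z_{-1},z_0\in\HH$, $\underline\lambda>0$, and parameters $\alpha_n\ge0$
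and $\lambda_n\in\left[\underline\lambda,2\right[$. For $n\in\N$, compute
\begin{equation}\label{eq:algo}
\left\lfloor
\begin{aligned}
&y_n=z_n+\alpha_n(z_n-z_{n-1}),\\
&x_n=(M_n+A)^{-1}(M_n-C)y_n,\\
&u_n=\gamma_nS^{-1}(M_ny_n-M_nx_n),\\
&z_{n+1}=y_n-\lambda_nu_n.
\end{aligned}
\right.
\end{equation}
\end{algo}

This is \cite[Algorithm~3.3]{MRV}, whose variable $w_{n+1}$ equals $y_n-u_n$.
Given $\varepsilon>0$, we use the constants that appear there in the monotone
case:
\begin{equation}\label{eq:const}
\nu_n=\begin{cases}0&\text{if }S-\gamma_nM_n\text{ is monotone},\\
2\zeta_n&\text{otherwise},\end{cases}
\qquad
\psi_n=\frac{2-\varepsilon+\nu_n}{1+\zeta_n^2+\nu_n},
\qquad
\rho_n=\frac{\psi_n}{\lambda_n}-1.
\end{equation}

\begin{rem}\label{rem:S}
In the proofs we may take $S=\Id$. Indeed,
$\scal{x}{S^{-1}v}_S=\scal{x}{v}$ and $\|S^{-1}v\|_S=\|v\|_{S^{-1}}$. Hence,
passing to $(\HH,\scal{\cdot}{\cdot}_S)$ and replacing $(A,C,M_n,S)$ by
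$(S^{-1}A,S^{-1}C,S^{-1}M_n,\Id)$ preserves the hypotheses, the constants, the
iterates, the set $Z$, and the weak topology.

For $S=\Id$, the inclusion $v\in(M_n+A)x$ is equivalent to
$x=J_{\gamma_nA}(\gamma_nv-(\gamma_nM_n-\Id)x)$. By Lemma~\ref{lem:minty}, the
right side is a $\zeta$-contraction in $x$. Thus $x_n$ exists and is unique.
\end{rem}

The first proposition contains the whole analysis of inertia. It involves no
operators.

\begin{prop}\label{prop:inertia}
Let $q\in[0,1]$, $\alpha\in\left[0,1\right[$, and $\rho>0$ satisfy
\begin{equation}\label{eq:threshold}
(1-\alpha)^2\rho>\alpha(1+\alpha).
\end{equation}
Let $z\in\HH$ and let $(z_n)$ be a sequence in $\HH$. Suppose that, for every
$n\ge N$, we have $\alpha_n\in[0,\alpha]$, $y_n=z_n+\alpha_n(z_n-z_{n-1})$, and
\begin{equation}\label{eq:fejer}
\|z_{n+1}-z\|^2+\rho\|z_{n+1}-y_n\|^2\le q\|y_n-z\|^2.
\end{equation}
Then $\sum_n\|z_{n+1}-z_n\|^2<+\infty$ and $(\|z_n-z\|)$ converges. If $q<1$,
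then $\|z_n-z\|^2=O(\omega^n)$ for some $\omega\in\left]0,1\right[$.
\end{prop}

\begin{proof}
Set $a_n=\|z_n-z\|^2$, $d_n=\|z_n-z_{n-1}\|^2$, $b=\alpha(1+\alpha)$, and
$c=(1-\alpha)\rho$. By \eqref{eq:threshold}, we can fix $\tau$ with
$b/c<\tau<1-\alpha$. Let $n\ge N$. Expanding the squares, and using
$2\scal{z_{n+1}-z_n}{z_n-z_{n-1}}\le d_{n+1}+d_n$ in the second line, we get
\begin{align}
\|y_n-z\|^2&=a_n+\alpha_n(a_n-a_{n-1})+\alpha_n(1+\alpha_n)d_n,\label{eq:e1}\\
\|z_{n+1}-y_n\|^2&\ge(1-\alpha_n)(d_{n+1}-\alpha_nd_n).\label{eq:e2}
\end{align}
In \eqref{eq:fejer}, first lower $\rho$ to $c/(1-\alpha_n)$ and then insert
\eqref{eq:e1} and \eqref{eq:e2}. Since $q\le1$, this yields
\[
a_{n+1}-qa_n+cd_{n+1}\le\alpha_n(a_n-qa_{n-1}+cd_n)+bd_n .
\]
Therefore $g_n=[a_n-qa_{n-1}+cd_n]_+$ satisfies
\[
g_{n+1}\le\alpha g_n+bd_n
\qquad\text{and, by definition,}\qquad
a_n\le g_n+qa_{n-1}-cd_n .
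\]
Add $\tau$ times the second inequality to the first. For
$E_n=g_n+\tau a_{n-1}\ge0$, we obtain
\begin{equation}\label{eq:energy}
E_{n+1}\le(\alpha+\tau)g_n+q\tau a_{n-1}-(\tau c-b)d_n .
\end{equation}
In particular, $E_n-E_{n+1}\ge(1-\alpha-\tau)g_n+(\tau c-b)d_n$, and both
coefficients are positive. Hence $(E_n)$ converges, $(g_n)$ and $(d_n)$ are
summable, and $a_{n-1}=(E_n-g_n)/\tau$ converges. Finally, \eqref{eq:energy}
gives $\tau a_n\le E_{n+1}\le\omega E_n$ with $\omega=\max\{q,\alpha+\tau\}$,
and $\omega<1$ if $q<1$.
\end{proof}

The second proposition concerns one NFB step. It makes no use of how $y_n$ was
chosen.

\begin{prop}\label{prop:step}
Consider Algorithm~\ref{algo} for Problem~\ref{pro:main} under
Assumption~\ref{as:1}, and let $A$ be $s$-monotone with respect to $S$, where
$s\ge0$. Let $z\in Z$ and let $n$ be such that $\zeta_n^2+\varepsilon\le1$ and
$\gamma_n\le2\beta\varepsilon$. Then
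\begin{gather}
(1-\zeta)\|y_n-x_n\|_S\le\|u_n\|_S\le\underline\lambda^{-1}\|z_{n+1}-y_n\|_S,
\label{eq:res}\\
\|z_{n+1}-z\|_S^2+\rho_n\|z_{n+1}-y_n\|_S^2
+2s\gamma\underline\lambda\|x_n-z\|_S^2\le\|y_n-z\|_S^2.\label{eq:step}
\end{gather}
\end{prop}

\begin{proof}
Take $S=\Id$ and set $p=y_n-x_n$. Since
$u_n-p=(\gamma_nM_n-\Id)y_n-(\gamma_nM_n-\Id)x_n$, we have
$\|u_n-p\|\le\zeta_n\|p\|$ and $2\scal{u_n-p}{p}\le\nu_n\|p\|^2$. The first
bound and $z_{n+1}-y_n=-\lambda_nu_n$ give \eqref{eq:res}. Expanding
$\|u_n-p\|^2$ and $\|p+(u_n-p)\|^2$ gives
\begin{equation}\label{eq:kernel}
2\scal{u_n}{p}\ge\|u_n\|^2+(1-\zeta_n^2)\|p\|^2
\qquad\text{and}\qquad
\|u_n\|^2\le(1+\zeta_n^2+\nu_n)\|p\|^2 .
\end{equation}
Set $h=Cy_n-Cz$. By cocoercivity,
$\scal{h}{x_n-z}\ge\beta\|h\|^2-\scal{h}{p}\ge-\|p\|^2/(4\beta)$. As
$u_n/\gamma_n-Cy_n\in Ax_n$ and $-Cz\in Az$, it follows that
\[
2\scal{u_n}{x_n-z}\ge2\gamma_n\scal{h}{x_n-z}+2s\gamma_n\|x_n-z\|^2
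\ge-\varepsilon\|p\|^2+2s\gamma\|x_n-z\|^2 .
\]
Adding the first inequality of \eqref{eq:kernel} and then applying the second,
we find
\begin{align}
2\scal{u_n}{y_n-z}
&\ge\|u_n\|^2+(1-\zeta_n^2-\varepsilon)\|p\|^2+2s\gamma\|x_n-z\|^2
\label{eq:cut}\\
&\ge\psi_n\|u_n\|^2+2s\gamma\|x_n-z\|^2.\notag
\end{align}
To get \eqref{eq:step}, substitute this into
\[
\|z_{n+1}-z\|^2=\|y_n-z\|^2-2\lambda_n\scal{u_n}{y_n-z}+\lambda_n^2\|u_n\|^2
\]
and note that $\lambda_n(\psi_n-\lambda_n)\|u_n\|^2=\rho_n\|z_{n+1}-y_n\|^2$.
\end{proof}

Combining the two propositions gives the convergence theorem.

\begin{teo}\label{teo:main}
Consider Algorithm~\ref{algo} for Problem~\ref{pro:main} under
Assumption~\ref{as:1}. Suppose that, for some $\varepsilon>0$ and $N\in\N$,
\begin{equation}\label{eq:H1}
(\forall n\ge N)\quad\zeta_n^2+\varepsilon\le1
\quad\text{and}\quad\gamma_n\le2\beta\varepsilon,
\end{equation}
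and that, with $\rho_n$ as in \eqref{eq:const},
\begin{equation}\label{eq:H2}
\bar\alpha:=\limsup\alpha_n<1
\quad\text{and}\quad
(1-\bar\alpha)^2\liminf\rho_n>\bar\alpha(1+\bar\alpha).
\end{equation}
Then:
\begin{enumerate}
\item $\sum_n\|z_{n+1}-z_n\|_S^2<+\infty$, and $(\|z_n-z\|_S)$ converges for
each $z\in Z$.
\item $(z_n)$ converges weakly to a point of $Z$.
\item If $A$ is strongly monotone with respect to $S$, then $Z$ is a singleton
$\{z\}$ and $\|z_n-z\|_S^2=O(\omega^n)$ for some $\omega\in\left]0,1\right[$.
\end{enumerate}
\end{teo}

\begin{proof}
Take $S=\Id$. The inequalities in \eqref{eq:H2} are strict. Hence, after
increasing $N$, there are $\alpha<1$ and $\rho,\eta>0$ such that
\eqref{eq:threshold} holds and, for $n\ge N$, $\alpha_n\le\alpha$ and
$\rho_n\ge\rho+\eta$.

(1) For each $z\in Z$, \eqref{eq:step} with $s=0$ implies \eqref{eq:fejer} with
$q=1$. Apply Proposition~\ref{prop:inertia}.

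(2) By (1), $y_n-z_n\to0$ and $z_{n+1}-y_n\to0$. By \eqref{eq:res}, $u_n\to0$
and $y_n-x_n\to0$. Since $\gamma_n\ge\gamma$ and $C$ is $\beta^{-1}$-Lipschitz,
\[
(A+C)x_n\ni u_n/\gamma_n+Cx_n-Cy_n\to0 .
\]
As $x_n-z_n\to0$, Lemma~\ref{lem:closed} places every weak sequential cluster
point of $(z_n)$ in $Z$. Apply (1) and Lemma~\ref{lem:opial}.

(3) Let $s>0$ be a modulus of strong monotonicity, let $z\in Z$, and set
$\kappa=\min\{1,\ \eta\underline\lambda^2(1-\zeta)^2/2,\
s\gamma\underline\lambda\}>0$. By \eqref{eq:res}, for $n\ge N$,
\[
\kappa\|y_n-z\|^2\le2\kappa\|y_n-x_n\|^2+2\kappa\|x_n-z\|^2
\le\eta\|z_{n+1}-y_n\|^2+2s\gamma\underline\lambda\|x_n-z\|^2 .
\]
Thus \eqref{eq:step} implies \eqref{eq:fejer} with $q=1-\kappa$, and
Proposition~\ref{prop:inertia} gives the rate. Since $z=\lim z_n$, the solution
is unique.
\end{proof}

\begin{rem}\label{rem:credit}
Relations \eqref{eq:e1} and \eqref{eq:e2} are standard in the study of inertial
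methods, and the use of a positive part comes from \cite{AA}. A quantity of the
form $a_n-a_{n-1}+cd_n$, without the positive part, appears in
\cite[Lemma~2]{MFP}. The threshold \eqref{eq:threshold} corresponds to those in
\cite[Corollary~3.12]{AC} and \cite[(18)]{MFP}. Proposition~\ref{prop:step} is
in substance an intermediate step of \cite[Proposition~3.5]{MRV}. We derived it
from the separating inequality with constant $1/(4\beta)$ of \cite{Giselsson};
see \cite[Theorems~3.5 and~3.10]{MR} for a similar computation without inertia.
Our own contribution is the energy $E_n$ and inequality \eqref{eq:energy}.
\end{rem}

\subsection{Comparing the conditions on the parameters}

We now check that Theorem~\ref{teo:main} contains
\cite[Theorems~3.7, 3.9, and~3.11]{MRV}. The first two assert conclusions (1)
and (2), and the third asserts (3). All three assume
$\alpha_n\to\alpha\in\left[0,1\right[$ and \eqref{eq:H1}, with a uniform margin
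in its first inequality. Only \eqref{eq:H2} remains to be verified.

The two weak convergence theorems assume $\liminf\delta_n>0$, where
\[
\delta_n=(1-\alpha_n)\rho_n-\alpha_{n+1}(1-\alpha_{n+1})\rho_{n+1}
-\alpha_{n+1}(1+\alpha_{n+1}).
\]
The linear convergence theorem uses, for some $\theta\in\left]0,1/s\right[$,
the constants
\[
\tilde\rho_n=\rho_n-\frac{s\theta(1-\zeta_n^2-\varepsilon)}
{\lambda_n(1+\zeta_n^2+\nu_n)},
\qquad
r=\frac{s\underline\lambda}{2}\min\{(1-\zeta^2-\varepsilon)\theta,\,2\gamma\},
\]
where $r>0$ is understood, as stated in its proof. It assumes that
\begin{equation}\label{eq:lin}
\tilde\rho_n\to\tilde\rho>0
\quad\text{and}\quad
(1-r-\alpha)(1-\alpha)\tilde\rho>\alpha(1+\alpha).
\end{equation}

\begin{claim}
Suppose that $\alpha_n\to\alpha\in\left[0,1\right[$ and that \eqref{eq:H1}
holds. Then each of the conditions $\liminf\delta_n>0$ and \eqref{eq:lin}
implies \eqref{eq:H2}.
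\end{claim}

\begin{proof}
For $n\ge N$ we have $1\le\psi_n\le2$, so $(\rho_n)$ is bounded. Let
$\ell=\liminf\rho_n$ and choose a subsequence with $\rho_{n_k}\to\ell$. Since
$\liminf_k\rho_{n_k+1}\ge\ell$,
\[
\liminf_n\delta_n\le\limsup_k\delta_{n_k}\le(1-\alpha)^2\ell-\alpha(1+\alpha),
\]
which proves the first implication. The second follows from
$\ell\ge\tilde\rho>0$ and $r>0$.
\end{proof}

\begin{rem}
For nondecreasing $(\alpha_n)$, the proof of \cite[Theorem~3.11]{MRV} gives the
explicit rate $\|z_n-z\|_S^2=O((1-r)^n)$. Our argument recovers it without
monotonicity. In \eqref{eq:cut}, keep the fraction $s\theta$ of the term in
$\|p\|^2$ and apply \eqref{eq:kernel} only to the rest. In place of
\eqref{eq:step}, this gives
\begin{align*}
\|z_{n+1}-z\|_S^2+\tilde\rho_n\|z_{n+1}-y_n\|_S^2
&\le\|y_n-z\|_S^2-2r\big(\|y_n-x_n\|_S^2+\|x_n-z\|_S^2\big)\\
&\le(1-r)\|y_n-z\|_S^2 .
\end{align*}
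Apply Proposition~\ref{prop:inertia} with $q=1-r$, with $\rho$ slightly below
$\tilde\rho$, and with $\alpha$ slightly increased. In the notation of its
proof, \eqref{eq:lin} says that $b/c<q-\alpha$. We may therefore choose
$\tau=q-\alpha$, and then $\omega=1-r$.
\end{rem}

\section{Particular Cases}\label{sec:cases}

Take $S=\Id$ and $\gamma_n\equiv\gamma$. In both examples the nonnegative
sequence $(\alpha_n)$ is constrained only through
$\bar\alpha=\limsup\alpha_n<1$.

\begin{itemize}
\item \underline{\textbf{Forward-Backward-Half-Forward}} \cite{BD}: Let
$A=B+D$, with $B$ maximally monotone and $D\colon\HH\to\HH$ monotone and
$L$-Lipschitz. For $M_n=\Id/\gamma-D$, the last three lines of \eqref{eq:algo}
become
\[
x_n=J_{\gamma B}\big(y_n-\gamma(C+D)y_n\big),\qquad
z_{n+1}=(1-\lambda_n)y_n+\lambda_n\big(x_n+\gamma(Dy_n-Dx_n)\big).
\]
Here $\zeta_n=\gamma L$ and $\nu_n=0$. With $\varepsilon=\gamma/(2\beta)$,
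Theorem~\ref{teo:main} applies whenever
\[
\gamma^2L^2+\frac{\gamma}{2\beta}\le1
\quad\text{and}\quad
\limsup\lambda_n<\frac{2-\gamma/(2\beta)}{1+\gamma^2L^2}\cdot
\frac{(1-\bar\alpha)^2}{1-\bar\alpha+2\bar\alpha^2}.
\]
\item \underline{\textbf{Proximal point}}: If moreover $C=D=0$ and
$\lambda_n\equiv1$, we may take $L=0$ and $\beta$ arbitrarily large. The
condition becomes $\bar\alpha<1/3$, the bound obtained in \cite{AA} for
nondecreasing parameters.
\end{itemize}

\section{Conclusions}\label{sec:end}

The weak and linear convergence theorems of \cite{MRV} follow from an estimate
for one NFB step, the energy inequality \eqref{eq:energy}, and Opial's lemma.
Since the energy does not contain $\alpha_n$, nondecreasing, decreasing, and
oscillating inertial parameters are handled by the same computation.
Proposition~\ref{prop:inertia} applies equally to any other method whose step
satisfies \eqref{eq:fejer}.

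\end{document}
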